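\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\fe}{\mathfrak{e}}
\newcommand{\fr}{\mathfrak{r}}
\newcommand{\fs}{\mathfrak{s}}
\newcommand{\tn}{\widetilde{n}}
\newcommand{\tX}{\widetilde{X}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\soft}{soft}
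\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\pen}{pen}
\DeclareMathOperator{\Var}{Var}
\allowdisplaybreaks

\title{Prediction-Powered Causal Inference beyond the Root-$n$ Rate: Efficiency and Minimax Risk at Every Noise Level and Unlabeled Sample Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This study determines how much of the efficiency gain offered by unlabeled regressors can be realized when estimating a linear functional of a regression function. \citet{Kato2026} attains the semi-supervised efficiency bound under a product-rate condition, with the labeled fraction and the distribution held fixed, so that the gain is a constant factor. We let the number $n$ of labels, the number of unlabeled regressors, and the noise level $\sigma\in[0,1]$ vary separately, so that the efficient standard error can be far below $n^{-1/2}$. The Riesz representer and the regression function lie in arbitrary classes with metric entropies of order $\epsilon^{-1/a}$ and $\epsilon^{-1/b}$. We construct an estimator and prove a matching lower bound for least favorable classes. Apart from three lines in the $(a,b)$-plane, where a logarithmic gap remains, this gives the minimax risk up to constants and a necessary and sufficient condition for efficiency. The two nuisance functions turn out to play different roles at low noise. For rough classes, efficiency can hold for small and for very large unlabeled samples and fail in between. For noiseless outcomes under an unknown covariate shift, with ample unlabeled data from the target population, the minimax rate is $n^{-\min\{1,\,b+1/2,\,a+b\}}$.
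\end{abstract}

\section{Introduction}
This study concerns causal parameters, such as the average treatment effect (ATE), that are estimated from $n$ labeled observations and a further sample of unlabeled regressors. \citet{Kato2026} calls this problem prediction-powered causal inference (PPCI). When all $N$ regressors come from one population, the unlabeled data lower the efficient variance from $(A_0+B_0)/n$ to
\[
 A_0/n+B_0/N,
\]
where $A_0$ is due to outcome noise and $B_0$ to averaging over the regressors. The main theorem of that paper (Theorem 4.2) shows that debiased machine learning (DML) attains the efficiency bound. It fixes the distribution and the fraction $\rho=n/N$, and it requires the product of two nuisance errors to be $o_p(N^{-1/2})$. If $a$ and $b$ are the ratios of smoothness to dimension for the Riesz representer and the regression function, the sufficient condition given there (Corollary 5.8) is $ab>1/4$.

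Unlabeled data are most valuable outside this regime. The gain is large only if $\rho$ is small and the outcome is nearly determined by the regressors, as when the regressors include an accurate machine prediction. The efficient standard error is then of smaller order than $n^{-1/2}$, and a remainder of size $o_p(n^{-1/2})$ need not be negligible. We ask when the bound can still be attained, and what the best accuracy is when it cannot.

\subsection{Contribution}
\paragraph{Minimax risk.}
Let $\sigma$ bound the conditional standard deviation of the outcome. Let $M$ be the number of observations that inform the Riesz representer: $M=N$ for a common population, and $M=n$ under an unknown covariate shift. We show that the minimax risk is of the order of the efficient standard error plus
\begin{equation}\label{eq:r}
 \fr\coloneqq\frac1n+n^{-1/2-b}+\sup_{k\ge L}\,k^{-b}\min\Bigl\{k^{-a},\sqrt{k/M}\Bigr\},
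 \qquad L\coloneqq\min\Bigl\{n,\ (n/\sigma^2)^{1/(2b+1)}\Bigr\}.
\end{equation}
The upper bound (Theorem~\ref{thm:upper}) holds for all nuisance classes with entropy exponents $1/a$ and $1/b$, all regressor distributions with overlap, and noise with only two moments. The lower bound (Theorem~\ref{thm:lower}) holds for the ATE and one fixed pair of such classes. The constants do not depend on $n$, $N$, or $\sigma$. If $a=1/2$, $b=1/2$, or $a+b=1$, the two bounds differ by at most $\log^2n$.

\paragraph{Condition for efficiency.}
The efficient expansion is attainable if and only if $\fr$ is negligible relative to the efficient standard error. This criterion replaces both the product-rate condition and the requirement of a fixed $\rho$. Corollary~\ref{cor:gain} converts it into sharp limits on the efficiency gain and sharp requirements on the unlabeled sample size.

\paragraph{Estimator.}
At low noise, the $L^2$ error of a regression estimator can be dominated by large errors on rare regressor values, which contribute little to the target. We therefore construct an estimator whose whole error distribution is controlled. We then correct either the representer or, one magnitude at a time, the regression residual.

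\subsection{Related Work}
Our framework is that of \citet{Kato2026}, which combines automatic DML \citep{CNS2022} with prediction-powered inference \citep{PPI2023}. A vanishing labeled fraction is allowed by \citet{CD2022} and \citet{ZCB2021}, who analyze doubly robust estimators. The former also use unlabeled data to estimate the propensity score.

Several studies weaken the product-rate condition in one fully labeled sample. \citet{HW2021} obtain efficiency from a Donsker condition on the regression side alone. \citet{BCNZ2019} find the threshold $\max\{a,b\}>1/2$ for approximate sparsity indices. The closest results for general classes are those of \citet{GYCF2026}, \citet{Gu2026}, and \citet{HS2026}, who determine minimax rates in the partially linear model in terms of the approximation and stochastic errors of black-box learners. \citet{Gu2026} chooses between two corrections according to which nuisance function is easier, and extends one to general functionals and the other to the ATE. Our estimator shares this two-branch design. At fixed $\rho$ and $\sigma$ we recover the threshold $\max\{a,b\}>1/2$, which we do not claim as new. The rates in those studies contain the term $n^{-1/2}$ and do not track the noise level or an unlabeled sample, so they do not address the regime of large gains.

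Rates faster than $n^{-1/2}$ are classical in numerical integration. The term $n^{-1/2-b}$ is the rate of \citet{Bakhvalov1959}, and \citet{BCLY2023} study its dependence on the noise level for Sobolev functions under a known design. \citet{DP2016} obtain fast rates for smooth integrands with an estimated smooth design density. For H\"older classes on a common cube, linear approximation gives more than entropy does: at fixed noise, higher-order influence functions are efficient when $a+b>1/2$ \citep{RTLV2009,LMNR2017}. Our lower bound is not a lower bound for those particular classes.

Our tools have well-known antecedents. The initial regression estimator combines selection by tests \citep{Birge2006} with the influence function of \citet{Catoni2012}. The correction enforces multiaccuracy \citep{HKRR2018} by defensive forecasting and online-to-batch conversion \citep{VTS2005,GJNPR2021,PR2025}, using the multiplicative update of \citet{CMS2007}. The lower bound lets a complicated regression function imitate noise, an idea used for variance estimation by \citet{WBCL2008}. We implement it with random linear hashing \citep{CW1979}.

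\section{Setup}
\subsection{Parameter of Interest}
Let $(X,Y)\sim P_0$, with regressor marginal $P_{0X}$, and let $\tX\sim Q_{0X}$. Write $\gamma_0(x)=\E[Y\mid X=x]$ and $\varepsilon=Y-\gamma_0(X)$. For a known map $m(x,f)$, linear in $f$, and a known $\kappa\in[0,1]$, the target is
\[
 \theta_0\coloneqq\calL(\gamma_0),\qquad
 \calL(f)\coloneqq\kappa\,\E[m(X,f)]+(1-\kappa)\,\E[m(\tX,f)].
\]
We write $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ for the inner product and norm of $L^2(P_{0X})$, $\|\cdot\|_1$ for the norm of $L^1(P_{0X})$, and $\|\cdot\|_\infty$ for the supremum norm. The Riesz representer $\alpha_0$ satisfies $\calL(f)=\ip{\alpha_0}{f}$ for all bounded measurable $f$.

\subsection{Observations}
We observe $n\ge3$ independent copies of $(X,Y)$ and, independently, $\tn\ge3$ independent copies of $\tX$. Let $N=n+\tn$ and $\rho=n/N$. We consider two scenarios.

\paragraph{Covariate-shift scenario.} The laws $P_{0X}$ and $Q_{0X}$ may differ, $\kappa$ is arbitrary, and $M\coloneqq n$.

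\paragraph{Common-population scenario.} It is known that $P_{0X}=Q_{0X}$. We take the variance-minimizing value $\kappa=\rho$ and set $M\coloneqq N$.

\begin{assumption}\label{ass}
For known $a,b>0$, $B\ge1$, and $\sigma\in[0,1]$, we have $\tn\ge n/B$ and the following.
\begin{enumerate}
\item For every bounded measurable $f$, we have $\|m(\cdot,f)\|_\infty\le B\|f\|_\infty$ and $\E[m(X,f)^2]+\E[m(\tX,f)^2]\le B\|f\|^2$.
\item $\E[\varepsilon^2\mid X]\le\sigma^2$ almost surely.
\item $\alpha_0\in\calA$ and $\gamma_0\in\calG$, where $\calA$ and $\calG$ are known classes of measurable functions with values in $[-1,1]$. For each integer $i\ge0$, they have $2^{-i}$-nets $\calA_i\subset\calA$ and $\calG_i\subset\calG$ in the supremum norm with $\log|\calA_i|\le B2^{i/a}$ and $\log|\calG_i|\le B2^{i/b}$.
\end{enumerate}
\end{assumption}

Let $\calM$ be the set of pairs $(P_0,Q_{0X})$ that satisfy the assumption in the given scenario. The bound $1$ is a normalization, obtained by rescaling $Y$ and $m$. The first condition holds for the ATE, the average policy effect, and the mean under covariate shift, given overlap and a bounded density ratio. It excludes the average marginal effect. A H\"older ball of smoothness $s$ on $[0,1]^d$ satisfies the third condition with $a$ or $b$ equal to $s/d$. The condition also covers nonconvex classes, such as compositions of smooth functions of few variables, and $\calA$ and $\calG$ need not be related.

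\subsection{Goal}
The efficient influence functions of \citet[Theorem 3.1]{Kato2026} give the linear term
\[
 \Psi\coloneqq\frac1n\sum_{i=1}^n\bigl\{\alpha_0(X_i)\varepsilon_i+\kappa\,m(X_i,\gamma_0)\bigr\}
 +\frac{1-\kappa}{\tn}\sum_{j=1}^{\tn}m(\tX_j,\gamma_0)-\theta_0 .
\]
It has mean zero, and $N\Var(\Psi)$ is the efficiency bound of that paper. On $\calM$, its standard deviation is at most a constant times
\[
 \fe\coloneqq\frac{\sigma+\kappa}{\sqrt n}+\frac{1-\kappa}{\sqrt{\tn}}.
\]
For a common population, $\fe$ is of order $\sigma/\sqrt n+1/\sqrt N$. Let $n\to\infty$, with $\tn$, $\sigma$, and $\kappa$ depending on $n$. We call an estimator \emph{uniformly efficient} if
\[
 \sup_{\calM}\E\bigl|\widehat\theta-\theta_0-\Psi\bigr|=o(\fe).
\]
Our goal is to decide when such an estimator exists and to find the minimax risk in all cases.

\paragraph{Notation.}
The constants in $\lesssim$ and $\asymp$ depend only on $(a,b,B)$, and $x\ll y$ means $x/y\to0$. Let $\clip_t$ be the projection onto $[-t,t]$, and let $\soft_t(x)=x-\clip_t(x)$. We call $(a,b)$ a \emph{boundary pair} if $a=1/2$, $b=1/2$, or $a+b=1$. Put
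\[
 q=1/b,\qquad \tau=\max\{\sigma,n^{-b}\},\qquad K=M^{1/(2a+1)},\qquad L=(n/\tau^2)^{1/(2b+1)},\qquad \delta=L^{-b}.
\]
This $L$ agrees with \eqref{eq:r}. We have $n^{1/(2b+1)}\le L\le n$ and $\delta=\tau\sqrt{L/n}\le\tau$. The supremum in \eqref{eq:r} equals
\begin{equation}\label{eq:s}
 \fs=\begin{cases}L^{-a-b},&K\le L,\\ M^{-1/2}\max\{K^{1/2-b},L^{1/2-b}\},&K>L.\end{cases}
\end{equation}
Finally, let
\[
 \mu(t)=\min\Bigl\{1,\ \frac{t^{-q}}{n}\Bigl(1+\frac{\tau^2}{t^2}\Bigr)\Bigr\}
 =\min\Bigl\{1,\ \frac{t^{-q}}n+\Bigl(\frac\delta t\Bigr)^{2+q}\Bigr\},
 \qquad \Delta=\delta+\frac{(\log n)^{\ind\{b=1/2\}}}{\sqrt n}.
\]

\section{Construction of the Estimator}\label{sec:est}
We split each sample into three equal folds, after discarding at most two of its observations. The first fold gives initial nuisance estimators, the second corrects one of them, and the third evaluates the score.

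To treat both scenarios at once, we define a \emph{Riesz observation} $O$. Under covariate shift, $O=(X,\tX)$ pairs a labeled regressor with an unlabeled one, $X_O=X$, and $\mathsf m(O,f)=\kappa m(X,f)+(1-\kappa)m(\tX,f)$. For a common population, $O=X_O=\tX$ and $\mathsf m(O,f)=m(\tX,f)$. In both cases $X_O\sim P_{0X}$ and $\E[\mathsf m(O,f)]=\ip{\alpha_0}{f}$, and the number of independent Riesz observations in a fold is of order $M$.

\subsection{Nuisance Parameter Estimation}
\paragraph{Riesz representer estimation.}
Let $i$ be the smallest integer with $2^{-i}\le K^{-a}$. We use Riesz regression: $\bar\alpha$ minimizes the first-fold average of $f(X_O)^2-2\mathsf m(O,f)$ over $f\in\calA_i$.

\paragraph{Regression function estimation.}
Let $\varphi(x)=\sign(x)\log(1+|x|+x^2/2)$ and $\epsilon_i=2^{-i}$. For $f,f'\in\calG_i$, the following sum over the first labeled fold measures the evidence against $f$ in favor of $f'$:
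\[
 S_i(f,f')=\sum_{r:\,|f'-f|(X_r)\ge6\epsilon_i}
 \varphi\Bigl(\frac{\epsilon_i}{\tau^2+\epsilon_i^2}\Bigl[\sign\bigl((f'-f)(X_r)\bigr)\bigl(Y_r-f(X_r)\bigr)-3\epsilon_i\Bigr]\Bigr).
\]
Let $i_*$ be the smallest integer with $\epsilon_{i_*}\le\delta$, and let $\pi_ig$ be a point of $\calG_i$ nearest to $g$. We define $\bar\gamma$ as a minimizer over $g\in\calG_{i_*}$ of
\[
 \Lambda(g)=\max_{0\le i\le i_*}\ \max_{f'\in\calG_i}\bigl\{S_i(\pi_ig,f')-\log(2^i|\calG_i|)\bigr\}.
\]
From now on, $u=\alpha_0-\bar\alpha$ and $v=\gamma_0-\bar\gamma$. Both are bounded by $2$.

\begin{lemma}[Initial estimators]\label{lem:init}
Under Assumption~\ref{ass}, we have $\E\|u\|^2\lesssim K^{-2a}$, $\E\|v\|^2\lesssim\Delta^2$, and
\[
 \E\bigl[P_{0X}(|v|>t)\bigr]\lesssim\mu(t)\qquad\text{for every }t>0.
\]
\end{lemma}

\subsection{Sequential Correction}
The bias of DML is $-\ip uv$. We correct one estimator so that its error becomes nearly orthogonal to the error of the other. The latter is unknown, but it is close to a sum of functions from known finite lists.

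Let $(\calH,\bar h,\zeta,\ell_i)$ be either $(\calA,\bar\alpha,u,2^{i/a})$ or $(\calG,\bar\gamma,v,2^{i/b})$. For $i\ge1$, the \emph{test list} $\calF_i$ consists of the functions
\[
 \pm\clip_{9\epsilon_i}\bigl\{\soft_{2\epsilon_i}(f-\bar h)-\soft_{2\epsilon_{i-1}}(f'-\bar h)\bigr\},
 \qquad (f,f')\in\calH_i\times\calH_{i-1}.
\]
Thus $\log|\calF_i|\lesssim\ell_i$.

\begin{lemma}[Localized chain]\label{lem:chain}
There are $f_i\in\calF_i$, depending on the data only through $\bar h$, such that $|f_i|\le9\epsilon_i\ind\{|\zeta|>\epsilon_i\}$ and $\|\zeta-\sum_{i=1}^If_i\|_\infty\le3\epsilon_I$ for all $I\ge1$.
\end{lemma}

The correction estimates a target function $h$ with $|h|\le t$, which may depend on the first fold. It uses independent second-fold observations $O_1,\dots,O_T$ and an observable score $\xi(O;f,g)$, linear in $f$. For $|g|\le t$, and given the first fold, the score satisfies
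\begin{equation}\label{eq:score}
 \E_O[\xi(O;f,g)]=\ip f{h-g},\qquad |\xi(O;f,g)|\le(B+2)\,t\,\|f\|_\infty .
\end{equation}
The tuning parameters are $\beta,\nu>0$, a depth $k\ge1$, and numbers $V_i>0$. Let $I$ be the smallest $i\ge1$ with $\ell_i\ge k$. For $1\le i\le I$ and $f\in\calF_i$, set
\[
 \lambda_i=\min\Bigl\{\sqrt{\frac{\ell_i}{TV_i}},\ \frac{1}{18(B+2)t\epsilon_i}\Bigr\},\qquad w_1(i,f)=\frac{2^{-i}}{|\calF_i|}.
\]
For $r=1,\dots,T$, compute
\begin{gather*}
 G_r=\sum_{i,f}w_r(i,f)\lambda_if,\qquad
 g_r=\clip_t\Bigl(\frac{\nu^2}2\soft_{1/\beta}(TG_r)\Bigr),\\
 w_{r+1}(i,f)=w_r(i,f)\bigl\{1+\lambda_i\xi(O_r;f,g_r)\bigr\}.
\end{gather*}
The output is $\widehat h=T^{-1}\sum_rg_r$.

\begin{lemma}[Correction]\label{lem:corr}
Suppose that $\E\|h\|_1\lesssim\beta$ and $\E\|h\|^2\lesssim\nu^2$. Then
\begin{equation}\label{eq:norms}
 \frac1T\sum_r\E\|g_r\|_1\lesssim\beta,\qquad \frac1T\sum_r\E\|g_r\|^2\lesssim\nu^2 .
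\end{equation}
If, in addition, the functions of Lemma~\ref{lem:chain} satisfy $T^{-1}\sum_r\E[\xi(O_r;f_i,g_r)^2]\lesssim V_i$ for all $i\le I$, then
\begin{equation}\label{eq:orth}
 \E\bigl|\ip{\zeta}{h-\widehat h}\bigr|\lesssim\sum_{i=1}^I\Bigl(\sqrt{\frac{V_i\ell_i}T}+\frac{t\epsilon_i\ell_i}T\Bigr)+\epsilon_I\beta .
\end{equation}
\end{lemma}

\subsection{Algorithm}
\paragraph{Representer correction, used if $K>L$.}
Run the correction on the Riesz observations, with the test lists of $(\calG,\bar\gamma)$, target $h=u$, and
\begin{gather*}
 \xi(O;f,g)=\mathsf m(O,f)-f(X_O)(\bar\alpha+g)(X_O),\\
 t=2,\qquad \beta=\nu=K^{-a},\qquad k=K,\qquad V_i=\epsilon_i^2\mu(\epsilon_i).
\end{gather*}
Set $(\widehat\alpha,\widehat\gamma)=(\bar\alpha+\widehat h,\bar\gamma)$.

\paragraph{Regression correction, used if $K\le L$.}
Let $t_j=2^j\tau^2/\delta$, and let $J$ be the smallest $j\ge0$ with $t_j\ge\max\{4,\tau\sqrt{nK^{-a}}\}$. Split the residual $R=Y-\bar\gamma(X)$ into layers
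\[
 R_0=\clip_{t_0}(R),\qquad R_j=\clip_{t_j}(R)-\clip_{t_{j-1}}(R)\quad(1\le j\le J).
\]
For each $j$, run the correction on the labeled observations, with the test lists of $(\calA,\bar\alpha)$. The target is the regression $h_j$ of $R_j$ on $X$, given the first fold, and the score is $f(X)(R_j-g(X))$. The bound is $t_j$, and the tuning parameters are
\begin{gather*}
 k_j=1+t_j^{-q}+\frac{n\tau^2}{t_j^2},\qquad \beta_j=\frac{t_jk_j}n,\qquad
 \nu_j=\min\bigl\{\bar\nu_j,\sqrt{t_j\beta_j}\bigr\},\\
 V_{ij}=\epsilon_i^2\nu_j^2+\tau^2\min\{\epsilon_i^2,K^{-2a}\},
\end{gather*}
where $\bar\nu_0=\Delta$ and $\bar\nu_j=2^{-j}\delta+\ind\{t_j\le8\}\,t_j^{1-q/2}/\sqrt n$ for $j\ge1$. Call the outputs $\widehat h_j$, and set $(\widehat\alpha,\widehat\gamma)=(\bar\alpha,\bar\gamma+\sum_{j=0}^J\widehat h_j)$.

\paragraph{Cross-fitting.}
With $\mathbb P$ and $\mathbb Q$ denoting averages over the third labeled and unlabeled folds, compute
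\begin{equation}\label{eq:fold}
 \mathbb P\bigl[\widehat\alpha(X)(Y-\widehat\gamma(X))+\kappa\,m(X,\widehat\gamma)\bigr]+(1-\kappa)\,\mathbb Q\bigl[m(\tX,\widehat\gamma)\bigr].
\end{equation}
The estimator $\widehat\theta$ is the average of \eqref{eq:fold} over the three cyclic rotations of the folds.

\section{Theoretical Properties}\label{sec:theory}
\subsection{Asymptotic Linearity and Efficiency}
The following theorem bounds the remainder in finite samples. All proofs are in the Appendix.

\begin{theorem}[Upper bound]\label{thm:upper}
Suppose that Assumption~\ref{ass} holds and that $(a,b)$ is not a boundary pair. There is $\eta=\eta(a,b)\in(0,1]$ such that, in both scenarios,
\[
 \sup_{\calM}\E\bigl|\widehat\theta-\theta_0-\Psi\bigr|\lesssim\fr^{\eta}(\fe+\fr)^{1-\eta},
 \qquad
 \sup_{\calM}\E\bigl|\widehat\theta-\theta_0\bigr|\lesssim\fe+\fr .
\]
In particular, $\widehat\theta$ is uniformly efficient whenever $\fr\ll\fe$. For a boundary pair, both bounds hold with an additional factor $\log^2n$.
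\end{theorem}

For inference, let $\widehat\omega_{\rm L}^2$ and $\widehat\omega_{\rm U}^2$ be the sample variances of the cross-fitted values of $\bar\alpha(X)(Y-\bar\gamma(X))+\kappa m(X,\bar\gamma)$ and $(1-\kappa)m(\tX,\bar\gamma)$. Put $\widehat\omega^2=\widehat\omega_{\rm L}^2/n+\widehat\omega_{\rm U}^2/\tn$.

\begin{corollary}[Asymptotic normality]\label{cor:clt}
Suppose that $(a,b)$ is not a boundary pair and that $\fr\ll\fe$. Consider a sequence of laws in $\calM$ with $\Var(\Psi)\ge c\,\fe^2$ and $\E|\varepsilon|^{2+c}\le\sigma^{2+c}/c$ for some fixed $c>0$. Then $\widehat\omega^2/\Var(\Psi)\to1$ in probability, and $(\widehat\theta-\theta_0)/\widehat\omega$ converges in law to the standard normal distribution.
\end{corollary}

\subsection{Lower Bound}
We next show that no term of $\fr$ can be improved. Let $X=(D,Z)\in\{-1,1\}\times[0,1]^2$ and
\begin{equation}\label{eq:ate}
 m(x,f)=\{f(1,z)-f(-1,z)\}/4 .
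\end{equation}
The target is the ATE, divided by $4$ to meet our normalization.

\begin{theorem}[Lower bound]\label{thm:lower}
For all $a,b>0$, there are classes $\calA$ and $\calG$, depending only on $(a,b)$, that satisfy the entropy bounds of Assumption~\ref{ass} for all $B\ge B_0(a,b)$ and have the following property. For the functional \eqref{eq:ate}, in both scenarios, and for all $n\ge n_0(a,b,B)$, $\tn\ge n/B$, and $\sigma\in[0,1]$,
\[
 \inf_{\widetilde\theta}\sup_{\calM}\E\bigl|\widetilde\theta-\theta_0-\Psi\bigr|\gtrsim\fr,
 \qquad
 \inf_{\widetilde\theta}\sup_{\calM}\E\bigl|\widetilde\theta-\theta_0\bigr|\gtrsim\fe+\fr,
\]
where the infima are over all estimators.
\end{theorem}

Away from boundary pairs, the minimax risk for these classes is therefore of order $\fe+\fr$. As an example, take covariate shift with $\sigma=\kappa=0$ and $\tn\ge n^2$. The risk is then of order $n^{-\min\{1,\,b+1/2,\,a+b\}}$. For $(a,b)=(0.4,0.7)$ this is $n^{-1}$, while the product of the two $L^2$ rates in Lemma~\ref{lem:init} is $n^{-13/18}$.

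\subsection{Efficiency Gain}
We say that efficiency is \emph{attainable} if a uniformly efficient estimator exists for every choice of $m$, $\calA$, $\calG$, and $B$ in Assumption~\ref{ass}.

\begin{corollary}[Condition for efficiency]\label{cor:gain}
Suppose that $(a,b)$ is not a boundary pair. Efficiency is attainable if and only if $\fr\ll\fe$. This condition takes the following forms.
\begin{enumerate}
\item \textbf{Fixed labeled fraction.} If $\rho$ is fixed and $\sigma=n^{-c}$ with $c\ge0$, it is
\[
 b>\tfrac12\qquad\text{or}\qquad(a+b)\bigl(1+2\min\{c,b\}\bigr)>b+\tfrac12 .
\]
\item \textbf{Common population, $\max\{a,b\}>1/2$.} It is $\sigma^2+\rho\gg n^{-\min\{2b,1\}}$.
\item \textbf{Common population, $\max\{a,b\}<1/2$.} If $\sigma\gg n^{-b}$, it is
\[
 \min\Bigl\{\frac{N}{(n/\sigma^2)^{(2a+2b)/(2b+1)}},\ \frac{(n/\sigma^2)^{(2a+1)/(2a+2b)}}{N}\Bigr\}\to0 .
\]
\item \textbf{Covariate shift.} Let $\sigma>0$, $\kappa\le\sigma$, and $\tn\ge n/\sigma^2$. If $a>1/2$, it is $\sigma^2\gg n^{-\min\{2b,1\}}$. If $a<1/2<b$, it is $\sigma^2\gg n^{-\min\{b-1/2,1\}}$. If $\max\{a,b\}<1/2$, it never holds.
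\end{enumerate}
\end{corollary}

Part 1 with $c=0$ is the regime of \citet{Kato2026}. There the condition is $\max\{a,b\}>1/2$, which is strictly weaker than $ab>1/4$. It also suffices for boundary pairs, because $\fr/\fe$ then decays polynomially. As the noise decreases, the condition weakens continuously to $a+b>1/2$.

Part 2 identifies the limit of the efficiency gain. If $B_0\asymp1$ and $A_0\asymp\sigma^2$, the efficiency bound promises a variance reduction by a factor of order $1/(\sigma^2+\rho)$. It is attained exactly when this factor is of smaller order than $n^{\min\{2b,1\}}$.

In part 3, efficiency fails in a polynomial window around $N=n/\sigma^2$, where the two components of the bound are balanced. At fixed noise, $N\gg n^{(2a+1)/(2a+2b)}$ is necessary and sufficient. For $a=b=0.1$ this is $N\gg n^3$. The product-rate condition requires $N\gg n^5$, even when the representer is fitted to all $N$ regressors.

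Part 4 shows that the symmetry of the condition $\max\{a,b\}>1/2$ disappears at low noise. For $b$ slightly above $1/2$, a representer class with $a>1/2$ permits $\sigma^2$ almost as small as $1/n$. With $a<1/2$, the noise variance can decrease only very slowly.

\section{Conclusion}
We have determined the minimax risk of PPCI under polynomial entropy conditions as a function of both sample sizes and the noise level, together with the exact range in which the efficiency bound is attainable. The results describe statistical limits. Our estimator uses the classes and an upper bound on the noise, and it enumerates nets of exponential size. We have not addressed adaptation to $(a,b,\sigma)$, fast computation, or the logarithmic factors at boundary pairs.

\appendix

\section{Proofs for Section~\ref{sec:est}}
We repeatedly use the consequence $\E\max_jU_j\le\log\sum_j\E e^{U_j}$ of Jensen's inequality, which we call the maximal inequality.

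\subsection{Proof of Lemma~\ref{lem:init}}
\paragraph{Representer.}
Let $H_f(O)=f(X_O)^2-\alpha_0(X_O)^2-2\mathsf m(O,f-\alpha_0)$, and let $\overline H_f$ be its average over the $T\asymp M$ Riesz observations. We have $\E H_f=\|f-\alpha_0\|^2$, $|H_f|\lesssim1$, and $\E H_f^2\lesssim\|f-\alpha_0\|^2$. Hence, for a small constant $\lambda>0$,
\[
 \E e^{-\lambda H_f}\le1-\lambda\E H_f+\lambda^2\E H_f^2\le\exp(-\lambda\|f-\alpha_0\|^2/2).
\]
The maximal inequality gives $\E[\|u\|^2/2-\overline H_{\bar\alpha}]\le\log|\calA_i|/(\lambda T)\lesssim K/M=K^{-2a}$. Comparison with the net point nearest to $\alpha_0$ gives $\E\overline H_{\bar\alpha}\le K^{-2a}$. This proves the first claim.

\paragraph{Regression function.}
The function $\varphi$ is odd and increasing. It satisfies $e^{\varphi(x)}\le1+x+x^2/2$ for all $x$, because $(1+x+x^2/2)(1-x+x^2/2)\ge1$. Put $c_i=\epsilon_i^2/\{2(\tau^2+\epsilon_i^2)\}$. For either sign,
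\begin{equation}\label{eq:catoni}
 \E\Bigl[\exp\varphi\Bigl(\frac{\epsilon_i(\pm\varepsilon-\epsilon_i)}{\tau^2+\epsilon_i^2}\Bigr)\Bigm|X\Bigr]\le1-2c_i+c_i=1-c_i .
\end{equation}
Let $g^*=\pi_{i_*}\gamma_0$ and $f_i^*=\pi_ig^*$, so that $\|f_i^*-\gamma_0\|_\infty\le2\epsilon_i$ for $i\le i_*$. On the set $\{|f'-f|\ge6\epsilon_i\}$, the function $\sign(f'-f)(\gamma_0-f)-3\epsilon_i$ is at most $-\epsilon_i$ if $f=f_i^*$, and at least $\epsilon_i$ if $f'=f_i^*$. Let $n'\asymp n$ be the fold size, and let $p_i(f)=P_{0X}(|f_i^*-f|\ge6\epsilon_i)$. Monotonicity, oddness, and \eqref{eq:catoni} give
\[
 \E e^{S_i(f_i^*,f')}\le1,\qquad \E e^{-S_i(f,f_i^*)}\le\{1-c_ip_i(f)\}^{n'}\le e^{-n'c_ip_i(f)} .
\]
By the first bound and the maximal inequality, $\E\Lambda(\bar\gamma)\le\E\Lambda(g^*)\le\log2$. Therefore $\E S_i(\pi_i\bar\gamma,f_i^*)\le\log(2^{i+1}|\calG_i|)$. By the second bound,
\[
 \E\bigl[n'c_ip_i(\pi_i\bar\gamma)-S_i(\pi_i\bar\gamma,f_i^*)\bigr]\le\log|\calG_i| .
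\]
Adding the two gives $\E p_i(\pi_i\bar\gamma)\lesssim\epsilon_i^{-q}/(nc_i)$. Since $|v|>9\epsilon_i$ implies $|f_i^*-\pi_i\bar\gamma|\ge6\epsilon_i$, the tail bound holds at $t=9\epsilon_i$ for all $i\le i_*$. It extends to $t\in[9\epsilon_{i_*},2]$ by monotonicity. It is trivial for smaller $t$, where $\mu(t)\gtrsim1$, and for $t>2$.

Integrating the tail bound gives $\E\|v\|^2\lesssim\delta^2+n^{-1}\int_\delta^2t^{1-q}\,dt$. The last term is of order at most $1/n$ if $q<2$, at most $(\log n)/n$ if $q=2$, and at most $\delta^{2-q}/n=\delta^2L/n\le\delta^2$ if $q>2$. \qed

\subsection{Proof of Lemma~\ref{lem:chain}}
Fix $h^{(i)}\in\calH_i$ within $\epsilon_i$ of the true nuisance function, and put $\zeta_i=\soft_{2\epsilon_i}(h^{(i)}-\bar h)$. Then $\zeta_0=0$ and $|\zeta_i-\zeta|\le3\epsilon_i$. Moreover, $\zeta_i$ vanishes wherever $|\zeta|\le\epsilon_i$. Thus $f_i=\zeta_i-\zeta_{i-1}$ satisfies $|f_i|\le9\epsilon_i\ind\{|\zeta|>\epsilon_i\}$. Clipping does not change it, so $f_i\in\calF_i$. The sum telescopes to $\zeta_I$. \qed

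\subsection{Proof of Lemma~\ref{lem:corr}}
By \eqref{eq:score}, $|\lambda_i\xi|\le1/2$, so all weights are positive. Let $W_r=\sum_{i,f}w_r(i,f)$, so that $W_1\le1$. Put $\pen(y)=|y|/\beta+y^2/\nu^2$. The value $g_r(x)$ maximizes $TyG_r(x)-\pen(y)$ over $|y|\le t$. Comparison with $y=h(x)$ gives
\[
 TG_r(h-g_r)\le\pen(h)-\pen(g_r)\quad\text{pointwise}.
\]
Given the first fold and $O_1,\dots,O_{r-1}$, the mean of $W_{r+1}-W_r$ is $\ip{G_r}{h-g_r}$. Summing over $r$, we obtain
\[
 \E W_{T+1}+\frac1T\sum_r\E\int\pen(g_r)\,dP_{0X}\le1+\E\int\pen(h)\,dP_{0X}\lesssim1 .
\]
This proves \eqref{eq:norms} and shows that $\E W_{T+1}\lesssim1$.

Fix $i\le I$ and let $x_r=\lambda_i\xi(O_r;f_i,g_r)$. By assumption, $\sum_r\E x_r^2\lesssim\lambda_i^2TV_i\le\ell_i$. Both $f_i$ and $-f_i$ are in $\calF_i$, and their final weights are at most $W_{T+1}$. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$,
\[
 \E\Bigl|\sum_rx_r\Bigr|\le\log\E W_{T+1}+\log(2^i|\calF_i|)+\sum_r\E x_r^2\lesssim\ell_i .
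\]
The difference $\sum_rx_r-T\lambda_i\ip{f_i}{h-\widehat h}$ is a sum of martingale differences, with second moment at most $\sum_r\E x_r^2\lesssim\ell_i$. Hence
\[
 \E\bigl|\ip{f_i}{h-\widehat h}\bigr|\lesssim\frac{\ell_i}{T\lambda_i}\lesssim\sqrt{\frac{V_i\ell_i}T}+\frac{t\epsilon_i\ell_i}T .
\]
By Lemma~\ref{lem:chain} and \eqref{eq:norms}, the function $\zeta-\sum_{i\le I}f_i$ contributes at most $3\epsilon_I\E\|h-\widehat h\|_1\lesssim\epsilon_I\beta$. This proves \eqref{eq:orth}. \qed

\section{Proofs for Section~\ref{sec:theory}}
\subsection{Proof of Theorem~\ref{thm:upper}}
The second bound follows from the first and $\E|\Psi|\lesssim\fe$. Call a quantity \emph{admissible} if it is $\lesssim\fr^\eta(\fe+\fr)^{1-\eta}$ for some $\eta=\eta(a,b)\in(0,1]$. The quantity $\fr$ is admissible. So is a sum of boundedly many admissible quantities, and so is $x^c(\fe+\fr)^{1-c}$ for admissible $x$ and fixed $c\in(0,1]$. We have $\tau/\sqrt n\le\fe+\fr$. Also $\fr/(\fe+\fr)\gtrsim n^{-1/2}$, because $\fr\ge1/n$ and $\fe\lesssim n^{-1/2}$. Therefore,
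\begin{equation}\label{eq:adm}
 n^{-c}\,\tau/\sqrt n\quad\text{is admissible for every }c=c(a,b)>0 .
\end{equation}
Both $K$ and $L$ are at least a positive power of $n$. Moreover,
\[
 \delta/\sqrt n=(\tau/\sqrt n)^{2b/(2b+1)}(n^{-1/2-b})^{1/(2b+1)},
\]
so $\Delta/\sqrt n$ is admissible, up to a factor $\log n$ when $b=1/2$.

\paragraph{Step 1: reduction to the bias.}
Discarding at most two observations from each sample changes $\Psi$ by $O(1/n)$ in mean absolute value. It thus suffices to compare \eqref{eq:fold} with the same expression at $(\alpha_0,\gamma_0)$. With $e=\widehat\gamma-\gamma_0$, their difference is
\[
 \mathbb P\bigl[(\widehat\alpha-\alpha_0)(X)\varepsilon-\widehat\alpha(X)e(X)+\kappa m(X,e)\bigr]+(1-\kappa)\mathbb Q\bigl[m(\tX,e)\bigr].
\]
Given the first two folds, its mean is $-\ip{\widehat\alpha-\alpha_0}{e}$. Since $|\widehat\alpha|\le3$, its conditional standard deviation is $\lesssim(\sigma\|\widehat\alpha-\alpha_0\|+\|e\|)/\sqrt n$. We verify below that
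\begin{equation}\label{eq:noharm}
 \E\|\widehat\alpha-\alpha_0\|\lesssim K^{-a},\qquad \E\|\widehat\gamma-\gamma_0\|\lesssim\Delta ,
\end{equation}
which bounds the stochastic part by $(\tau K^{-a}+\Delta)/\sqrt n$. It then remains to show that
\[
 \mathrm{Bias}\coloneqq\E\bigl|\ip{\widehat\alpha-\alpha_0}{\widehat\gamma-\gamma_0}\bigr|
\]
is admissible, up to a factor $\log^2n$ for boundary pairs.

\paragraph{Step 2: the case $K>L$.}
Here $T\asymp M$ and $\epsilon_i=\ell_i^{-b}$, and the score satisfies \eqref{eq:score} by Assumption~\ref{ass}. Lemma~\ref{lem:init} gives the first hypothesis of Lemma~\ref{lem:corr}, and \eqref{eq:noharm} follows from \eqref{eq:norms}. By Assumption~\ref{ass} and Lemmas~\ref{lem:init} and~\ref{lem:chain},
\[
 \E[\xi(O_r;f_i,g_r)^2]\lesssim\E\|f_i\|^2\lesssim\epsilon_i^2\mu(\epsilon_i)=V_i,\qquad
 \mu(\epsilon_i)=\min\{1,\ \ell_i/n+(\ell_i/L)^{2b+1}\}.
\]
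Since $\ell_i\lesssim K\le M$ and $M\ge n$, we have $\ell_i/M\lesssim\mu(\epsilon_i)$. The first term in each summand of \eqref{eq:orth} therefore dominates the second, and
\[
 \mathrm{Bias}\lesssim K^{-a-b}
 +\frac1{\sqrt M}\sum_{i:\,\ell_i\le L}\Bigl(\ell_iL^{-1/2-b}+\frac{\ell_i^{1-b}}{\sqrt n}\Bigr)
 +\frac1{\sqrt M}\sum_{i\le I:\,\ell_i>L}\ell_i^{1/2-b}.
\]
All sums are geometric. By \eqref{eq:s}, $K^{-a-b}=M^{-1/2}K^{1/2-b}\le\fs$, and the terms $\ell_iL^{-1/2-b}$ contribute $\lesssim M^{-1/2}L^{1/2-b}\le\fs$. The last sum contributes $\lesssim\fs$ if $b\ne1/2$. If $b=1/2$, it contributes $\lesssim M^{-1/2}\log M\lesssim(\fs+1/n)\log n$.

The terms $\ell_i^{1-b}/\sqrt n$ contribute $\lesssim L^{1-b}/\sqrt{nM}\le\fs$ if $b<1$, and $\lesssim1/n$ if $b>1$. If $b=1$, they contribute $\lesssim(\log n)/\sqrt{nM}$. This is at most $1/n$ when $M\ge n\log^2n$. Otherwise $L<K\lesssim n/\log^2n$, and it is $\lesssim(LM)^{-1/2}=\fs$. Hence $\mathrm{Bias}\lesssim\fr$, with a factor $\log n$ if $b=1/2$.

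\paragraph{Step 3: the layers in the case $K\le L$.}
Now $T\asymp n$ and $\epsilon_i=\ell_i^{-a}$. We have
\[
 t_0=\delta n/L=\tau\sqrt{n/L}\ge\tau,\qquad n\tau^2/t_j^2=4^{-j}L,\qquad k_j\lesssim n,\qquad J+1\lesssim\log n .
\]
By \eqref{eq:adm}, the quantity $t_J/n\lesssim1/n+(L^{-1/2}+K^{-a/2})\tau/\sqrt n$ is admissible.

Let $v_0=\min\{|v|,t_0\}$, and let $v_j=t_j\ind\{|v|>t_j/4\}$ for $j\ge1$. Given the first fold,
\begin{equation}\label{eq:layer}
 |h_j|\lesssim v_j+\sigma^2/t_j,\qquad \E[R_j^2\mid X]\lesssim v_j(X)^2+\sigma^2 .
\end{equation}
For $j\ge1$, this follows from $|R_j|\le v_j(X)+t_j\ind\{|\varepsilon|>t_j/4\}$ and Chebyshev's inequality. For $j=0$, it follows from $|R_0-\clip_{t_0}(\varepsilon)|\le2v_0(X)$ and $|\E[\clip_{t_0}(\varepsilon)\mid X]|\le\sigma^2/t_0$.

By Lemma~\ref{lem:init},
\[
 \E\|v_0\|_1\lesssim\delta+\frac1n\int_\delta^{t_0}t^{-q}\,dt\le\delta+\frac{t_0L}n=2\delta=\frac{2\tau^2}{t_0},
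 \qquad \E\|v_0\|^2\lesssim\Delta^2 .
\]
For $j\ge1$, we have $t_j\ge\tau$, so $\E\|v_j\|_1\lesssim t_j^{1-q}/n$ and $\E\|v_j\|^2\lesssim t_j^{2-q}/n$. Also $v_j=0$ if $j\ge1$ and $t_j>8$. For all $j$, we have $\sigma^2/t_j\le\tau^2/t_j=2^{-j}\delta\le\beta_j$, and both $v_j$ and $|h_j|$ are at most $t_j$. Together with \eqref{eq:layer}, these facts give
\[
 \E\|v_j\|_1+\E\|h_j\|_1\lesssim\beta_j,\qquad
 \E\|v_j\|^2+\E\|h_j\|^2\lesssim\min\{\bar\nu_j^2,t_j\beta_j\}=\nu_j^2 .
\]
Thus \eqref{eq:norms} applies to every layer.

The sum of $t_j^{1-q/2}/\sqrt n$ over $t_j\le8$ is $\lesssim n^{-1/2}$ if $q<2$, $\lesssim n^{-1/2}\log n$ if $q=2$, and $\lesssim\delta^{1-q/2}/\sqrt n\le\delta$ if $q>2$. Hence $\sum_j\E\|\widehat h_j\|\lesssim\sum_j\nu_j\lesssim\Delta$, which proves \eqref{eq:noharm}.

By Lemmas~\ref{lem:init} and~\ref{lem:chain}, $\E\|f_i\|^2\lesssim\min\{\epsilon_i^2,K^{-2a}\}$. From \eqref{eq:layer} and \eqref{eq:norms}, the score of layer $j$ therefore satisfies
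\[
 \frac1T\sum_r\E[\xi(O_r;f_i,g_r)^2]
 \lesssim\epsilon_i^2\Bigl(\E\|v_j\|^2+\frac1T\sum_r\E\|g_r\|^2\Bigr)+\sigma^2\E\|f_i\|^2\lesssim V_{ij}.
\]
Let $I_j$ be the value of $I$ in layer $j$, so that $\ell_{I_j}\asymp k_j$. Put $E_j=\E|\ip u{h_j-\widehat h_j}|$. Then \eqref{eq:orth} gives
\begin{equation}\label{eq:Ej}
 E_j\lesssim\sum_{i\le I_j}\Bigl[\bigl(\nu_j\ell_i^{-a}+\tau\max\{\ell_i,K\}^{-a}\bigr)\sqrt{\frac{\ell_i}n}+\frac{t_j\ell_i^{1-a}}n\Bigr]+\frac{t_jk_j^{1-a}}n .
\end{equation}
Since $|v|\le2\le t_J/2$, the part of the residual above the last layer satisfies
\[
 \Bigl|v-\sum_jh_j\Bigr|(X)\le\E\bigl[(|\varepsilon|-t_J/2)_+\mid X\bigr]\le\sigma^2/t_J .
\]
Its inner product with $u$ has mean absolute value $\lesssim K^{-a}\tau^2/t_J\le K^{-a/2}\tau/\sqrt n$, which is admissible. It remains to bound $\sum_jE_j$.

\paragraph{Step 4: summation for $a\le1/2$.}
Both $\nu_j$ and $\tau$ are at most $t_j\sqrt{k_j/n}$. Hence \eqref{eq:Ej} gives $E_j\lesssim t_jk_j^{1-a}/n$, with a factor $\log n$ if $a=1/2$. By the definition of $k_j$,
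\[
 \sum_j\frac{t_jk_j^{1-a}}n\lesssim\frac{t_J}n+\frac1n\sum_jt_j^{1-q(1-a)}+L^{-a-b}\sum_j2^{j(2a-1)} .
\]
The last term is $\lesssim L^{-a-b}=\fs$, with a factor $\log n$ if $a=1/2$. The middle term is $\lesssim t_J/n$ if $a+b>1$, and $\lesssim(\log n)/n$ if $a+b=1$. If $a+b<1$, then $t_0\ge\delta$ shows that it is $\lesssim\delta^{1-q(1-a)}/n=L^{1-a-b}/n\le\fs$. Thus $\sum_jE_j\lesssim t_J/n+\fs$, with a factor of at most $\log^2n$ for boundary pairs.

\paragraph{Step 5: summation for $a>1/2$.}
Let $a'=\min\{a,3/4\}$. Summing the geometric series in \eqref{eq:Ej} gives
\[
 E_j\lesssim\frac{\nu_j}{\sqrt n}+\frac{\tau K^{1/2-a}}{\sqrt n}+\frac{t_jk_j^{1-a'}}n .
\]
The first terms sum to $\lesssim\Delta/\sqrt n$. The second terms have an admissible sum by \eqref{eq:adm}, because there are $O(\log n)$ layers.

For the third terms, note that $t_j^{1-q/2}\le1+t_j$ if $q\le2$, and $t_j^{1-q/2}\le\delta\sqrt L\le\tau\sqrt n$ if $q>2$. Hence $t_j\sqrt{k_j}/n\lesssim t_J/n+\tau/\sqrt n\lesssim\fe+\fr$ for all $j\le J$, and
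\[
 \sum_j\frac{t_jk_j^{1-a'}}n=\sum_j\Bigl(\frac{t_j\sqrt{k_j}}n\Bigr)^{2-2a'}\Bigl(\frac{t_j}n\Bigr)^{2a'-1}
 \lesssim(\fe+\fr)^{2-2a'}\Bigl(\frac{t_J}n\Bigr)^{2a'-1}.
\]
This is admissible, and the proof is complete. \qed

\subsection{Proof of Corollary~\ref{cor:clt}}
The absolute moments of order $2+c$ of the independent centered summands of $\Psi$ add up to $O(n^{-c/2}\fe^{2+c})$. Lyapunov's theorem and Theorem~\ref{thm:upper} show that $(\widehat\theta-\theta_0)/\sqrt{\Var(\Psi)}$ is asymptotically standard normal.

Let $\omega_0^2$ be the version of $\widehat\omega^2$ computed with the true nuisance functions. The same moment bounds and the weak law of large numbers give $\omega_0^2=\Var(\Psi)+o_p(\fe^2)$. A sample standard deviation is Lipschitz in the empirical $L^2$ norm, so Lemma~\ref{lem:init} gives $\E|\widehat\omega-\omega_0|\lesssim(\sigma K^{-a}+\Delta)/\sqrt n$. This quantity is admissible, and hence it is $o(\fe)$. \qed

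\subsection{Proof of Theorem~\ref{thm:lower}}
We call $\E|\widetilde\theta-\theta_0|$ the risk and $\E|\widetilde\theta-\theta_0-\Psi|$ the remainder. It suffices to prove a lower bound for each term separately. We use the standard testing bound: if the values of $\theta_0$ under two priors lie in intervals at distance $x$, and the two mixtures are within $1/2$ in total variation, then the maximal risk is at least $x/8$.

\paragraph{Step 1: the classes.}
For $z\in[0,1]$, let $[z]_k\in\mathbb F_2^k$ be its first $k$ binary digits. For $\omega\in\mathbb F_2^k\setminus\{0\}$, define the Walsh function $w_\omega(z)=(-1)^{\omega\cdot[z_1]_k}$ on $[0,1]^2$. For fixed $k$, these functions have mean zero and are orthonormal under the uniform law. Let $S=\{z:z_1\le1/2\}$. In the following definitions, $k$ ranges over the positive integers and $\omega$ over $\mathbb F_2^k\setminus\{0\}$.

The class $\calA$ consists of the functions
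\[
 \frac{d}{2(1+s\,d\,w_\omega(z))},\qquad 0\le s\le k^{-a}/2,
\]
and the functions $d\,p(z)/2$, where $p$ takes values in $[0,2]$ and is constant on $S$ and on its complement. Let $\calB$ consist of $\pm\ind\{d=1,z\in S\}$, the functions $td$ with $|t|\le1$, and the functions
\[
 t\,(w_\omega(z)-sd),\qquad |t|\le k^{-b}/2,\quad 0\le s\le1/2 .
\]
At accuracy $\epsilon$, the members of $\calA$ with $k\ge\epsilon^{-1/a}$ can be replaced by $d/2$. The others are described by at most $\epsilon^{-1/a}$ bits and two real parameters, on which they depend in a Lipschitz way. Thus $\calA$ has entropy $O(\epsilon^{-1/a})$. In the same way, $\calB$ has entropy $O(\epsilon^{-1/b})$.

For $|y|\le1/2$, let $F(\cdot\,;y)$ be the quantile function of the density $(1+y\sign(x))/2$ on $[-1,1]$. This law has mean $y/2$, and
\begin{equation}\label{eq:lip}
 |F(p;y)-F(p';y')|\le4|p-p'|+2|y-y'| .
\end{equation}
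For a binary matrix $A$ with $2l$ columns and infinitely many rows, let
\[
 U_A(z)=\sum_{i\ge1}2^{-i}\bigl(A[z_2]_{2l}\bigr)_i ,
\]
where the matrix product is computed in $\mathbb F_2$. The class $\calG$ is the union of $\calB$ and the functions
\begin{equation}\label{eq:pseudo}
 l^{-b}F\bigl(U_A(z);\,2l^bg(d,z)\bigr),
\end{equation}
over all $l\ge1$, all such $A$, and all $g\in\calB$ with $\|g\|_\infty\le l^{-b}/4$.

If $l^{-b}\le\epsilon$, the function \eqref{eq:pseudo} is within $\epsilon$ of zero. Otherwise, by \eqref{eq:lip}, it is determined to accuracy $O(\epsilon)$ by $l$, an $\epsilon$-approximation of $g$, and the first $\lceil\log_2(l^{-b}/\epsilon)\rceil$ rows of $A$. The number of bits in these rows is
\[
 2l\lceil\log_2(l^{-b}/\epsilon)\rceil\lesssim l\,(l^{-b}/\epsilon)^{1/b}=\epsilon^{-1/b}.
\]
Hence $\calG$ has entropy $O(\epsilon^{-1/b})$. Both classes are bounded by $1$.

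All laws below have propensity scores in $[1/4,3/4]$, and the density of $\widetilde Z$ relative to $Z$ is at most $2$. They therefore satisfy the first condition of Assumption~\ref{ass} for $B\ge2$. Unless stated otherwise, $D$ is a fair sign independent of $Z$ in both samples.

\paragraph{Step 2: the term $1/n$.}
Let $Q_{0X}=P_{0X}$, let $Z\in S$ have probability $1/n$, and let $Y=\gamma_0(X)=\pm\ind\{D=1,Z\in S\}$. Consider the event that exactly one labeled unit lies in $S$, that this unit has $D=-1$, and that at least $\tn/(2n)$ unlabeled units lie in $S$. Its probability is $\gtrsim1$, by $\tn/n\ge1/B$ and the Paley--Zygmund inequality. On this event the data are the same under both signs, while $\pm\theta_0=1/(4n)$ and $\pm(\theta_0+\Psi)\ge1/(8n)$. Hence the maximal risk and the maximal remainder are both $\gtrsim1/n$.

\paragraph{Step 3: the regressor-averaging terms.}
Let $Y=\gamma_0(X)=\ind\{D=1,Z\in S\}$. Give $S$ mass $p$ in the labeled population and $p'$ in the unlabeled one, with densities constant on $S$ and on its complement. Then $\theta_0=\{\kappa p+(1-\kappa)p'\}/4$, and $\alpha_0\in\calA$ for $p,p'$ near $1/2$.

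Start from $p=p'=1/2$. Under covariate shift, change $p$ by a small multiple of $n^{-1/2}$, or $p'$ by a small multiple of $\tn^{-1/2}$. For a common population, change both by a small multiple of $N^{-1/2}$. The testing bound gives a maximal risk $\gtrsim\kappa/\sqrt n+(1-\kappa)/\sqrt{\tn}$ in each scenario.

\paragraph{Step 4: imitating noise.}
From now on, $Z$ is uniform in both populations, and $(D,Z_1)$ is independent of $Z_2$. For $\tau'>0$ and $g\in\calB$ with $\|g\|_\infty\le\tau'/4$, consider the \emph{noisy experiment}
\[
 Y=\tau'F\bigl(U;2g(X)/\tau'\bigr),
\]
where $U$ is uniform on $[0,1]$ and independent of $X$. Its regression function is $g$, and its conditional variance is at most $\tau'^2$. It satisfies the noise condition of $\calM$ if $\tau'=\sigma$.

If $\tau'=n^{-b}$, replace $U$ by $U_A(Z)$ with $l=n$. The outcome is now noiseless, and its regression function \eqref{eq:pseudo} is in $\calG$. Draw the entries of $A$ as independent fair bits. The labeled vectors $[Z_{2,r}]_{2n}$, $r=1,\dots,n$, are linearly independent except with probability at most $2^{-n}$. When they are, each row of $A$ maps them to $n$ independent fair bits. Conditionally on all regressors, the values $U_A(Z_r)$ are then exactly independent and uniform.

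We further condition the prior on the event that the first $n$ rows of $A$ are linearly independent, which fails with probability at most $2^{-n}$. The resulting mixture of noiseless laws is within $2^{1-n}$ of the noisy experiment in total variation. For each such $A$, the variable $U_A(Z)$ is independent of $Z_1$, and its first $n$ digits are independent fair bits. It can thus be coupled with a uniform variable to within $2^{-n}$. By \eqref{eq:lip}, $\theta_0$ is within $2^{1-n}$ of its value in the noisy experiment.

\paragraph{Step 5: the terms $\sigma/\sqrt n$ and $n^{-1/2-b}$.}
Let $P^\circ$ be the law under which $Z$, $D$, and $Y/\tau'\in[-1,1]$ are independent and uniform. Take $g=\pm\tau'd/(6\sqrt n)$. In the noisy experiment, $\theta_0=\pm\tau'/(12\sqrt n)$, and a labeled observation has density $1\pm D\sign(Y)/(3\sqrt n)$ relative to $P^\circ$. The $\chi^2$-divergence of each sample from the reference sample is at most $e^{1/9}-1$. The two experiments are therefore within $(e^{1/9}-1)^{1/2}<0.35$ in total variation.

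If $\sigma>0$, the choice $\tau'=\sigma$ gives a maximal risk $\gtrsim\sigma/\sqrt n$. The choice $\tau'=n^{-b}$ and Step 4 give a maximal risk $\gtrsim n^{-1/2-b}$ over noiseless laws. For these laws, \eqref{eq:lip} gives $\|m(\cdot,\gamma_0)\|_\infty\le2\|g\|_\infty$, so $\E|\Psi|\lesssim n^{-1-b}$. The maximal remainder is therefore also $\gtrsim n^{-1/2-b}$ for large $n$.

\paragraph{Step 6: the term $\fs$.}
By Step 2, we may assume that $\fs\ge1/n$. Choose an integer $k\ge L$ at which the supremum in \eqref{eq:r} is attained up to a constant factor. Put
\[
 s=\tfrac16\min\{k^{-a},\sqrt{k/M}\},\qquad t=\tfrac16k^{-b},\qquad y=2t/\tau .
\]
Then $st\gtrsim\fs$, $Ms^2\le k/36$, and $ny^2\le n\delta^2/(9\tau^2)=L/9\le k/9$.

Draw $\omega$ uniformly from $\mathbb F_2^k\setminus\{0\}$. Consider the noisy experiment with $\tau'=\tau$ and
\[
 P_0(D=d\mid Z)=\frac{1+s\,d\,w_\omega(Z)}2,\qquad g=\pm t\,(w_\omega-sd).
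\]
Here $\|g\|_\infty\le\delta/4\le\tau/4$. For a common population, let $Q_{0X}=P_{0X}$. Under covariate shift, let the unlabeled treatment be an independent fair sign. In both cases $\alpha_0=d/\{2(1+sdw_\omega)\}\in\calA$ and $\theta_0=\mp st/2$.

Since $(1+sDw_\omega)(w_\omega-sD)=(1-s^2)w_\omega$, the density of a labeled observation relative to $P^\circ$ is
\[
 (1+sDw_\omega)\bigl\{1\pm y(w_\omega-sD)\sign(Y)\bigr\}
 =1+w_\omega\bigl\{sD\pm y(1-s^2)\sign(Y)\bigr\}.
\]
For a fixed sign, the inner product of the densities indexed by $\omega$ and $\omega'$ equals $1$ if $\omega\ne\omega'$, and it is at most $1+s^2+y^2$ otherwise. For an unlabeled observation from a common population, the corresponding values are $1$ and $1+s^2$. Under covariate shift they are both $1$. The $\chi^2$-divergence of each mixture from the reference sample is thus at most
\[
 \frac{\exp(Ms^2+ny^2)}{2^k-1}\le\frac{e^{5k/36}}{2^k-1}\le2e^{-k/2}.
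\]

If $\tau>\sigma$, replace each law by the mixture of Step 4. In either case we have two priors on $\calM$ whose mixtures are at total variation distance $O(e^{-k/4}+2^{-n})$, and on which $\theta_0=\mp st/2+O(2^{-n})$.

For all these laws, $|\theta_0|\le3$ and $|\theta_0+\Psi|\le3$. Clipping $\widetilde\theta$ at $3$ therefore increases neither the risk nor the remainder. After clipping, its means under the two mixtures differ by $O(e^{-k/4}+2^{-n})$. Since $\E\Psi=0$, both the risk and the remainder are at least $|\E\widetilde\theta-\theta_0|$. Their maxima are thus at least
\[
 st/2-O(e^{-k/4}+2^{-n}).
\]
This is $\gtrsim\fs$ for large $n$, because $k\ge n^{1/(2b+1)}$ and $\fs\ge1/n$. Steps 2, 3, 5, and 6 together prove both bounds. \qed

\subsection{Proof of Corollary~\ref{cor:gain}}
The criterion $\fr\ll\fe$ follows from Theorems~\ref{thm:upper} and~\ref{thm:lower}. To evaluate it, we use $\tau/\sqrt n=L^{-1/2-b}$ and the following form of \eqref{eq:s}:
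\[
 \fs=\min\{L^{-a-b},K^{-a-b}\}\quad(b<1/2),\qquad
 \fs=\min\{L^{-a-b},M^{-1/2}L^{1/2-b}\}\quad(b>1/2).
\]
In particular, $\fs\ll\tau/\sqrt n$ if $a>1/2$, and $\fs\ll M^{-1/2}$ if $b>1/2$. Conversely, $L^{-a-b}\gg\tau/\sqrt n$ if $a<1/2$, and $K^{-a-b}\gg M^{-1/2}$ if $b<1/2$.

In part 1, both $\fe$ and $M^{-1/2}$ are of order $n^{-1/2}$. The criterion always holds if $b>1/2$. If $b<1/2$, it reduces to $L^{a+b}\gg\sqrt n$, where $L=n^{(1+2\min\{c,b\})/(2b+1)}$.

In part 2, $\fs\ll\fe+n^{-1/2-b}$ and $n\fe^2\asymp\sigma^2+\rho$. The criterion reduces to $n^{-1}+n^{-1/2-b}\ll\fe$, which is the stated condition.

In part 3, $\tau=\sigma$ for large $n$, and the first two terms of $\fr$ are negligible. The ratio $\fs/\fe$ is of the order of the smallest of the four ratios with numerator $L^{-a-b}$ or $K^{-a-b}$ and denominator $\sigma/\sqrt n$ or $N^{-1/2}$. Two of them diverge. The other two, $L^{-a-b}\sqrt N$ and $K^{-a-b}\sqrt n/\sigma$, are positive powers of the two stated ratios.

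In part 4, $M=n$ and $\fe\asymp\sigma/\sqrt n$. The first two terms of $\fr$ require $\sigma^2\gg n^{-\min\{2b,1\}}$, and then $\tau=\sigma$ for large $n$. This suffices if $a>1/2$. If $a<1/2<b$, then $\fs/\fe\asymp\min\{L^{1/2-a},L/\sqrt n\}$, which tends to zero exactly when $\sigma^2\gg n^{1/2-b}$. If $\max\{a,b\}<1/2$, then $\fs/\fe\to\infty$. \qed

\end{document}
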